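# Worst-case and critical tail bounds for online scheduling of stochastically generated tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one processor executing tasks of finitely many types, where each task randomly spawns at most two new tasks and the work ends with probability one. For subcritical systems, Brázdil, Esparza, Kiefer and Luttenberger bounded the probability that an online scheduler needs space $k$. We sharpen their upper bound and also treat critical systems. For every subcritical system with unbounded space consumption we determine the exponential decay rate of the worst online scheduler. Outside a null set of rule probabilities we determine its exact order $k^\gamma\theta^{-k}$, which can be smaller than the best instance of the earlier bound by a factor of order $k^{3/2}$. For every critical system we determine the tail of the best online scheduler up to a factor $1+o(1)$, and that of the worst up to a constant factor. Fixed priority rules attain all these rates.

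## 1 Introduction

We investigate how much memory a processor needs when executing a task may create further tasks at random. The model is due to Brázdil, Esparza, Kiefer and Luttenberger [1]. A system is given by rules such as

$$X\overset{1/4}{\hookrightarrow}\langle X,X\rangle\qquad X\overset{3/4}{\hookrightarrow}\langle Y\rangle\qquad Y\overset{r}{\hookrightarrow}\langle X\rangle\qquad Y\overset{1-r}{\hookrightarrow}\emptyset .$$

Its probability generating function (pgf) $f$ has components $f_X(x,y)=\frac14x^2+\frac34y$ and $f_Y(x,y)=rx+1-r$. Pending tasks wait in a pool, which starts with one task of type $X_0$. In each step a scheduler $\sigma$ picks a task, and a random rule replaces it by its children. The *completion space* $S^\sigma$ is the largest size of the pool. A scheduler is *online* if it sees only the past. The range of possible performances is described by

$$L(k)=\inf_{\sigma\text{ online}}\Pr[S^\sigma\ge k],\qquad U(k)=\sup_{\sigma\text{ online}}\Pr[S^\sigma\ge k].$$

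The main theorem of [1] concerns *subcritical* systems, i.e., those with finite expected completion time, in a normal form called compact. It states that

$$\frac{w_{X_0}-1}{w_{\max}^{k+2}-1}\le L(k)\le U(k)\le\frac{x_{X_0}-1}{x_{\min}^k-1}\tag{1}$$

for all vectors $w,x$ with entries greater than 1 such that $f(w)\ge w$ and $f(x)\le x$. The upper bound tells how much memory suffices whichever scheduler is used. We write $B(k)$ for its infimum over $x$. For *critical* systems, where the expected completion time is infinite, [1] gives a lower bound of order $1/k$.

We first determine $U(k)$ for subcritical systems whose pool is not bounded (Section 3). We show that $U(k)$ always lies between $\Omega(k^{-3/2}B(k))$ and $B(k)$. For each set of rules and almost all probabilities we prove $U(k)=\Theta(k^\gamma\theta^{-k})$ and identify $\gamma$ and $\theta$. In the system above with $r<1/3$, for instance, $B(k)$ has order $(3/4)^k$, whereas $U(k)$ has order $k^{-3/2}(3/4)^k$.

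We then turn to arbitrary critical systems (Section 4) and prove

$$L(k)\sim c\,k^{-2^{1-h}},\qquad U(k)=\Theta\big(k^{-2^{-d}}\big).$$

Here $h$ and $d\in\{h-1,h\}$ count nested critical components, and the constant $c$ is explicit. One priority order on the types, independent of $k$, achieves $(1+o(1))L(k)$. For critical systems this gives an asymptotic answer to the question of [1] about optimal online schedulers.

*Related work.* The supermartingale method and the idea of ranking types by a solution of $f(x)\le x$ come from [1]. Our heavy-first schedulers reverse the light-first order studied there. Tail bounds for the completion time, which dominates the completion space, appear in [6].

Dyadic exponents are well known for decomposable critical branching processes. They occur in survival probabilities [10] and in total progenies [14,15], and also in the coefficients of positive algebraic systems [4]. Lemmas 2.5 and 2.6 below are a version of this known mechanism. When $d=h$, our upper bound for critical systems has the order of the total progeny tail. The maximal generation size, which corresponds to unboundedly many processors, is studied in [13].

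Priority rules are known to be optimal for branching bandits with additive rewards [16], and asymptotically optimal for certain risk-sensitive queueing costs [3]. We also use exponential tilting and a convolution estimate of the kind familiar from locally subexponential distributions [2]. We are not aware of published matching bounds for the quantities determined here.

*Structure of the paper.* Section 2 fixes the model and collects tools. Sections 3 and 4 treat subcritical and critical systems, and Section 5 concludes. The main text sketches the arguments, and the appendix gives the full proofs.

## 2 Preliminaries

Vectors are indexed by types and compared componentwise. We identify multisets with vectors $z\in\mathbb N^\Gamma$ and write $|z|=\sum_Xz_X$ and $x^z=\prod_Xx_X^{z_X}$. Constants in asymptotic notation may depend on the task system.

**Definition 2.1 ([1]).** A *task system* $\Delta$ consists of a finite set $\Gamma$ of types, an initial type $X_0$, and rules $X\overset p\hookrightarrow\alpha$ with $\alpha\in\mathbb N^\Gamma$, $|\alpha|\le2$ and $p>0$. The probabilities of the rules of each type sum to 1. The *pgf* is given by $f_X(x)=\sum_{X\overset p\hookrightarrow\alpha}p\,x^\alpha$.

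*Assumptions.* Applying rules independently to a task and its descendants produces a random *family tree*. As in [1], every type is reachable from $X_0$, and family trees are almost surely finite. We do not require compactness.

*Schedulers.* An online scheduler chooses the next task from the history of the computation. Conditionally on that history, the tasks in the pool have independent family trees with their original distributions. A *priority scheduler* fixes a total order on $\Gamma$ and always picks a task of the first available type.

*Components.* The *type graph* has an edge from $X$ to $Y$ if $Y$ occurs in a rule of $X$. The *components of* $A\subseteq\Gamma$ are the strongly connected components of the subgraph induced by $A$. Let $\rho_A(x)$ be the spectral radius of the $A\times A$ submatrix of the Jacobian $f'(x)$, with $\rho_\emptyset=0$. Let $\operatorname{dep}_A(x)$ be the largest number of components $C$ of $A$ with $\rho_C(x)=1$ that one path within $A$ can visit.

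A component $C$ is *critical* if $\rho_C(\mathbf1)=1$. Write $M_C$ for the $C\times C$ submatrix of $f'(\mathbf1)$. Put $Q_C(y)_X=\sum p\,y_Yy_Z$, summed over the rules $X\overset p\hookrightarrow\langle Y,Z\rangle$ with $Y,Z\in C$. For critical $C$, let $\ell$ and $u$ be positive left and right Perron eigenvectors of $M_C$, scaled so that $u_{\max}=1$. For nonnegative $b\ne0$ define

$$\Lambda_C(b)=\begin{cases}(I-M_C)^{-1}b&\text{if $C$ is not critical,}\\[1mm] \sqrt{\dfrac{\ell\cdot b}{\ell\cdot Q_C(u)}}\;u&\text{if $C$ is critical.}\end{cases}$$

*Yields.* Start with a pool $z$ and execute tasks with types in $A$ until none is left. The remaining multiset does not depend on the order of execution. We call it the *$A$-yield* of $z$ and denote its size by $W^A(z)$, or by $W^A_X$ for a single task of type $X$. Thus $W^A(z)$ is a sum of independent variables, one for each task. We write $\widehat W^A_Y$ for $W^A(\alpha)$, where $\alpha$ is drawn from the rules of $Y$. The vector $g^A(t)$ with entries $E[t^{W^A_X}]$ is the least solution in $[0,\infty]^\Gamma$ of

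$$x_X=f_X(x)\quad(X\in A),\qquad x_X=t\quad(X\notin A).\tag{2}$$

We use the following known results.

**Proposition 2.2.**

1. [7,12] *Consider rules under which every type has some finite family tree. All family trees are almost surely finite iff $\rho_\Gamma(\mathbf1)\le1$. A task system is subcritical iff $\rho_\Gamma(\mathbf1)<1$, and for rational probabilities this is decidable in polynomial time.*
2. [6] *In a subcritical system, the size of a family tree has an exponentially decaying tail.*
3. [9, Section VII.7] *If $\sum_m a_mt^m$ is an algebraic power series and not a polynomial, then it has a finite radius of convergence $R$, and $a_m=R^{-m}m^\gamma\big(\sum_{j=1}^JC_j\omega_j^m+o(1)\big)$. Here $J\ge1$, $\gamma\in\mathbb Q\setminus\{-1,-2,\dots\}$, the $C_j$ are nonzero, and the $\omega_j$ are distinct and of modulus 1.*
4. [8, Section XIII.5] *If $W$ takes values in $\mathbb N$ and $1-E[(1-\varepsilon)^W]\sim c\,\varepsilon^\beta$ as $\varepsilon\to0$, with $c>0$ and $0<\beta<1$, then $\Pr[W\ge k]=\Theta(k^{-\beta})$.*

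Call $\Phi:\mathbb N^\Gamma\to[0,\infty]$ a *potential* if $\sum_{X\overset p\hookrightarrow\alpha}p\,\Phi(z-X+\alpha)\le\Phi(z)$ whenever $z$ contains $X$.

**Lemma 2.3.** *(a) If $\Phi$ is a potential and $\Phi(z)\ge\lambda>0$ whenever $|z|=k$, then $U(k)\le\Phi(X_0)/\lambda$.*

*(b) Let $\varphi:\mathbb N\to[0,\infty)$ satisfy $E[\varphi(m+\widehat W^A_Y)]\le\varphi(m+1)$ for all $m\ge0$ and $Y\notin A$. Then $\Phi(z)=E[\varphi(W^A(z))]$ is a potential.*

The next three lemmas describe the distribution of yields.

**Lemma 2.4.** *Let $W$ be $W^A(z)$ or $\widehat W^A_Y$, and let $R$ be the radius of convergence of its pgf. Either $W$ is bounded, or $R<\infty$ and there are $J\ge1$ and a rational $\gamma\neq-1$, the* exponent *of $W$, such that $a_m=\Pr[W=m]R^m$ satisfies*

$$a_m=O(m^\gamma),\qquad\max_{0\le i<J}a_{m+i}=\Omega(m^\gamma).$$

*In particular, if $1<R<\infty$, then $\Pr[W\ge k]=\Theta(k^\gamma R^{-k})$.*

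**Lemma 2.5.** *Let $C$ be a component of a subset of $\Gamma$. For $X\in C$, let $N_X$ count the tasks executed in forming the $C$-yield of $X$. For $\varepsilon\in[0,1]$ and $\delta\in[0,1]^{\Gamma\setminus C}$ put*

$$y_X=1-E\Big[(1-\varepsilon)^{N_X}\prod_Z(1-\delta_Z)\Big],\qquad b_X=\varepsilon+\sum_{Z\notin C}f'_{XZ}(\mathbf1)\delta_Z,$$

*where the product runs over the tasks of the yield. If $(\varepsilon,\delta)\to0$ with $b\neq0$, then $y_X\sim\Lambda_C(b)_X>0$.*

**Lemma 2.6.** *Let $A\subseteq\Gamma$. For each $Z\notin A$, let either $\delta_Z\sim c_Z\varepsilon$ with $c_Z>0$ as $\varepsilon\to0$, or $\delta_Z=c_Z=0$. Assume that the $A$-yield of each $X\in A$ can contain a type $Z$ with $c_Z>0$. Put $x_X=E\big[\prod_Z(1-\delta_Z)\big]$, where the product runs over the $A$-yield of $X$. Then*

$$1-x_X\sim c_X\,\varepsilon^{2^{-j(X)}}\qquad(X\in A).$$

*Here $j(X)$ is the largest number of critical components of $A$ on a path within $A$ from $X$, and $j=0$ outside $A$. The constants $c_X>0$ are given on each component $C$ of $A$ by*

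$$c_C=\Lambda_C(b),\qquad b_X=\sum_Zf'_{XZ}(\mathbf1)\,c_Z.\tag{3}$$

*The sum runs over the $Z\notin C$ with $j(Z)=j(C)-1$ if $C$ is critical, and with $j(Z)=j(C)$ otherwise.*

## 3 Subcritical Task Systems

Call $\Delta$ *unbounded* if it has a rule $X\hookrightarrow\langle Y,Z\rangle$ with $X$ reachable from $Y$. In any other system, a path in a family tree branches at most $|\Gamma|$ times, so $U(k)=0$ for $k>2^{|\Gamma|}$. The compact systems of [1], in which every type reaches a rule with two children, are unbounded. In this section $\Delta$ is subcritical and unbounded.

### 3.1 Tail Bounds for the Worst Online Scheduler

For $t\ge1$ let $v(t)\in[t,\infty]^\Gamma$ be the least solution of $x=\max\{f(x),t\mathbf1\}$. This is the Bellman equation of an optimal stopping problem in which the reward is $t^{|z|}$. Define

$$\theta=\sup\{t: v(t)\text{ is finite}\}=\sup\{x_{\min}:x\in[1,\infty)^\Gamma,\ f(x)\le x\},\qquad v=v(\theta).$$

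We have $1<\theta<\infty$ (Lemma B.1), but $v$ may have infinite entries.

A type $X$ is *heavy* if $f_X(v)>\theta$ or if each of its rules has exactly one child. Any other type is *neutral* if $f_X(v)=\theta$, and *slack* if $f_X(v)<\theta$. Let $H$ be the set of heavy types, and $T$ the set of heavy or neutral types. A *heavy-first* scheduler is a priority scheduler that puts heavy types first, neutral types next, and slack types last.

**Theorem 3.1.** *Let $\Delta$ be subcritical and unbounded, and let $\sigma$ be heavy-first.*

*(a) In each of the following cases, both $U(k)$ and $\Pr[S^\sigma\ge k]$ are $\Theta(k^\gamma\theta^{-k})$.*

| Case | Condition | Exponent |
|---|---|---|
| 1 | no neutral type, $v$ finite | $\gamma=-1-2^{-\operatorname{dep}_H(v)}$ |
| 2 | no neutral type, $v$ not finite | the rational $\gamma>-1$ with $\max_Xv_X(t)=\Theta((\theta-t)^{-1-\gamma})$ as $t\uparrow\theta$ |
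| 3 | $v$ finite, $\rho_H(v)<1<\rho_T(v)$ | $\gamma=0$ |
| 4 | $v$ finite, $\rho_H(v)<1=\rho_T(v)$ | $\gamma=-2^{-\operatorname{dep}_T(v)}$ |

*The depths in Cases 1 and 4 are at least 1.*

*(b) For any fixed set of rules, the subcritical probability assignments covered by none of the cases form a Lebesgue null set.*

*(c) Whether or not one of the cases applies, $U(k)^{1/k}\to1/\theta$ and*

$$\Omega\big(k^{-3/2}B(k)\big)\le\Pr[S^\sigma\ge k]\le U(k)\le B(k).$$

*Proof sketch.* The upper bound in (1) comes from the potential $x^z-1$. In Cases 1 and 2 we use $E[\theta^W\psi(k-W)]$ instead, where $W=W^H(z)$ and $\psi$ is a wide bump around 0. Executing a heavy task preserves this quantity in expectation. Executing a slack task loses a constant factor in the exponential term, and this loss pays for the change in $\psi$. Hence, up to a constant, no scheduler overflows more often than the $H$-yield of some single task reaches $k$.

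In Cases 3 and 4 we tilt the rules by $v$. The factor in front of $\theta^{-k}$ then has the order of the tilted probability that the types in $T$ survive forever or yield $k$ tasks. For (b), the exceptional systems satisfy a nontrivial affine equation in the probabilities of one type. ∎

**Example 3.2.** The system of the introduction is compact, and it is subcritical for $0<r<2/3$. The inequality $x\ge x^2/4+3y/4$ forces $y\le4/3$.

For $r<1/3$ we get $\theta=4/3$ and $v=(2,4/3)$. The type $X$ is heavy and $Y$ is slack, so Case 1 gives $U(k)=\Theta(k^{-3/2}(3/4)^k)$. As $B(k)=\Theta((3/4)^k)$, the exponent $3/2$ in (c) is optimal.

For $1/3<r<2/3$ we get $\theta=(1-r)(1+3r)$ and $v=(3-3r,\theta)$. Now $Y$ is neutral, and Case 3 gives $U(k)=\Theta(\theta^{-k})$. The only exceptional value is $r=1/3$.

### 3.2 Computing the Decay Rate

The vector computed in [1] need not give the true rate. In Example 3.2 with $r=1/6$, its least entry is $65/49<4/3$. The true rate can nevertheless be approximated efficiently, by convex programming.

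**Proposition 3.3.** *For a subcritical unbounded system with rational probabilities, $\theta$ can be approximated within $2^{-n}$ in time polynomial in $n$ and the size of $\Delta$.*

## 4 Critical Task Systems

In this section $\Delta$ is critical, and components are components of $\Gamma$. The *height* $h(X)$ is the largest number of critical components on a path from $X$. Define $d(X)$ in the same way, but without counting bottom components, i.e., those that no edge leaves. Put $h=h(X_0)\ge1$ and $d=d(X_0)\in\{h-1,h\}$. For rational probabilities, both numbers can be computed in polynomial time by Proposition 2.2(1).

### 4.1 Tail Bounds for the Best Online Scheduler

Let $G$ be the union of the critical components of height 1, and let $A=\{X:h(X)\ge1\}\setminus G$. Set $c_Z=u_Z$ on each component in $G$, and $c_Z=0$ if $h(Z)=0$. Extend $c$ to $A$ by (3), noting that $j(X)=h(X)-1$ on $A\cup G$.

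A priority scheduler is *bottom-first* if it lists the types component by component such that

- every component comes after all other components that it reaches, and
- in every critical component, the last type $Y$ has $u_Y=1$.

**Theorem 4.1.** *If $\Delta$ is critical and $\sigma$ is bottom-first, then*

$$L(k)\sim\Pr[S^\sigma\ge k]\sim c_{X_0}\,k^{-2^{1-h}}.$$

*Proof sketch.* Within a critical component, the $u$-weight of the pool is a martingale. So a task of type $Z\in G$ causes an overflow with probability at least $u_Z/k$. Postponing a type of weight 1 attains this value asymptotically. A product martingale shows that interleaving several such tasks does not help. Each critical component above $G$ then takes a square root of the overflow probability, as in Lemma 2.5, while the space occupied by its own tasks is negligible. ∎

### 4.2 Tail Bounds for the Worst Online Scheduler

**Theorem 4.2.** *If $\Delta$ is critical, then $U(k)=\Theta(k^{-2^{-d}})$, and a priority scheduler attains this order. If $\Gamma$ is a single component, then $U(k)\sim u_{X_0}/(u_{\min}k)$.*

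*Proof sketch.* We use the potential $1-x^z$ for a vector $x\le(1-\Omega(1/k))\mathbf1$ with $f(x)\ge x$. For $d\ge1$, the bound is attained by postponing all types $X$ with $d(X)=0$. ∎

The expected completion space of a critical system is shown to be infinite in [1]. Summing the tails in the two theorems gives the exact thresholds for moments.

**Corollary 4.3.** *Let $\Delta$ be critical and $p>0$. Then $E[(S^\sigma)^p]$ is finite for some online scheduler iff $p<2^{1-h}$, and for all online schedulers iff $p<2^{-d}$.*

**Example 4.4.** Take types $X_0,\dots,X_{h-1}$ with rules $X_i\overset{1/2}\hookrightarrow\langle X_i,X_i\rangle$ and $X_i\overset{1/2}\hookrightarrow\langle X_{i+1}\rangle$, reading $\langle X_h\rangle$ as $\emptyset$. All constants in (3) equal 1, so $L(k)\sim k^{-2^{1-h}}$. Since $d=h-1$, every online scheduler has a tail of this order.

Now make $X_h$ a type with the single rule $X_h\hookrightarrow\emptyset$. The asymptotics of $L(k)$ stay the same. However, $d=h$, so $U(k)$ has the order of $\sqrt{L(k)}$.

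## 5 Conclusions

We have replaced the uniform upper bound of [1] by the exact order for almost all subcritical unbounded systems, and determined the orders of both the best and the worst online scheduler for all critical systems. For the exceptional subcritical systems, Theorem 3.1(c) leaves a gap of order at most $k^{3/2}$. We have not determined the leading constant of $U(k)$, except in strongly connected critical systems. The lower bound in (1) for subcritical systems is not treated here.

## A Proofs of Section 2

### A.1 Proof of Lemma 2.3

(a) We may assume $\Phi(X_0)<\infty$. Under any online scheduler, the values of $\Phi$ form a nonnegative supermartingale. The pool grows by at most one task per step, so on $\{S^\sigma\ge k\}$ it has size exactly $k$ at some time. The maximal inequality gives the claim.

(b) For $X\in A$, the variables $W^A_X$ and $\widehat W^A_X$ have the same law. So executing $X$ preserves $\Phi$ in expectation. For $Y\notin A$, condition on $W^A(z-Y)=m$ and apply the hypothesis. ∎

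### A.2 Proof of Lemma 2.4

On $[0,1]$, the least solution of (2) is definable by a first-order formula over the reals. Hence the pgf of $W$, which is $g^A(t)^z$ or $f_Y(g^A(t))$, is semialgebraic there. It is therefore an algebraic power series, and Proposition 2.2(3) applies.

The vector $\big(\sum_jC_j\omega_j^{m+i}\big)_{0\le i<J}$ is the image of $(C_j\omega_j^m)_j$ under a fixed invertible Vandermonde matrix. Its norm is thus bounded away from 0, which gives the lower bound on windows. The tail estimate follows by summation. ∎

### A.3 Proof of Lemma 2.5

By dominated convergence, $y\to0$. Conditioning on the first rule gives $1-y_X=(1-\varepsilon)f_X(\mathbf1-y,\mathbf1-\delta)$. Every $\delta_Z$ that occurs here is $O(\|b\|)$. Expanding the quadratic polynomial gives

$$(I-M_C)y=b-Q_C(y)+o(\|b\|).\tag{4}$$

If $C$ is not critical, then $(I-M_C)^{-1}$ exists and has positive entries. Since $Q_C(y)=o(\|y\|)$, equation (4) gives $y=O(\|b\|)$, and then the claim.

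Let $C$ be critical. Then $Q_C\ne0$. Otherwise $M_C$ would be substochastic and irreducible with spectral radius 1, hence stochastic, and no family tree rooted in $C$ would be finite. Thus $\ell\cdot Q_C(u)>0$.

Multiplying (4) by $\ell$ gives $\ell\cdot Q_C(y)\sim\ell\cdot b$. Consequently $Q_C(y)=O(\|b\|)$ and $\|b\|=O(\|y\|^2)$, so (4) gives $(I-M_C)y=o(\|y\|)$. The kernel of $I-M_C$ is spanned by $u$, so $y=su+o(s)$ for some $s>0$. Finally, $s^2\,\ell\cdot Q_C(u)\sim\ell\cdot b$. ∎

### A.4 Proof of Lemma 2.6

Treat the components of $A$ from the bottom up. For a component $C$, apply Lemma 2.5 with its first parameter equal to 0 and with the values $1-x_Z$ for the types $Z\notin C$ that occur in rules of $C$. Then $y_X=1-x_X$.

The dominant terms of the vector $b$ in that lemma are those listed in (3). At least one of them is nonzero, by the definition of $j$ and the hypothesis on yields. The map $\Lambda_C$ is homogeneous of degree $1/2$ if $C$ is critical, and of degree 1 otherwise. This gives the exponents and the constants. ∎

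## B Proofs of Section 3

### B.1 The Vector $v$ and the Yields

Let $R_A$ be the least radius of convergence of the series $g^A_X$, $X\in\Gamma$. If $R_A=\theta$, let $\gamma_A$ be the largest exponent among the variables $W^A_X$ whose pgf has radius $\theta$. In that case

$$\Pr[W^A_X=m]\,\theta^m=O(m^{\gamma_A})\quad\text{for all }X.\tag{5}$$

**Lemma B.1.** *We have $1<\theta<\infty$, and $g^H(t)=v(t)$ for all $t\le\theta$ sufficiently close to $\theta$. In particular, $R_H\ge\theta$. If $v_X=\theta$, then $W^H_X=1$ almost surely.*

*Proof.* Following [1], put $a=(I-f'(\mathbf1))^{-1}\mathbf1\ge\mathbf1$. Let $q>0$ be the largest entry of the quadratic part of $f$ at $a$, and put $s=1/(2q)$. Taylor expansion shows that

$$x^\circ=\mathbf1+sa\quad\text{satisfies}\quad f(x^\circ)\le x^\circ-\tfrac s2\mathbf1.\tag{6}$$

Hence $\theta>1$.

Let $p_{\min}$ be the least rule probability, and let $x\ge\mathbf1$ be finite with $f(x)\le x$. Take a rule $X\hookrightarrow\langle Y,Z\rangle$ with $X$ reachable from $Y$. Following a shortest path from $Y$ to $X$ gives $x_X\ge p_{\min}^{|\Gamma|}x_Xx_Z$. Hence $\theta\le p_{\min}^{-|\Gamma|}$.

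Suppose $v_X=\theta$. If $X\notin H$, then $W_X^H=1$ by definition. If $X\in H$, then each rule of $X$ has one child, and each such child $Y$ has $v_Y=\theta$. Since family trees are finite, again $W^H_X=1$.

The vector $v(t)$ is the supremum of the iterates of $x\mapsto\max\{f(x),t\mathbf1\}$ from 0. So it is nondecreasing and left-continuous in $t$, and it lies below every $x$ with $x\ge\max\{f(x),t\mathbf1\}$. For $t=\theta^\lambda$ with $0<\lambda<1$, Jensen's inequality gives $f(v^\lambda)\le f(v)^\lambda\le v^\lambda$, with powers taken entrywise. Hence $v(t)\le v^\lambda$. Thus, for $t<\theta$ close to $\theta$, the finite vector $x=v(t)$ satisfies

$$x_X=t\ \text{ if }v_X=\theta,\qquad x_X>t\ \text{ if }v_X>\theta.$$

Types whose rules all have one child satisfy $f_X(x)\ge t$, and hence $x_X=f_X(x)$. So $x$ solves (2) for $A=H$. Therefore $y=g^H(t)\le x$, with equality wherever $v_X=\theta$.

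For small $\varepsilon>0$, the vector $x'=(1-\varepsilon)x+\varepsilon y$ is at least $t\mathbf1$. As $f$ is convex along nonnegative directions, $f_X(x')\le x'_X$ for $X\in H$. For $X\notin H$ we have $f_X(x')\le f_X(x)\le t=x'_X$. Minimality gives $x\le x'$, so $y=x$. Left-continuity extends the equality to $t=\theta$. ∎

Suppose that $v$ is finite and $A\in\{H,T\}$. Then $f_X(v)=v_X$ on $A$, and $v_X=\theta$ outside $A$. Define the *tilted rules* by giving $X\overset p\hookrightarrow\alpha$ the probability $p\,v^\alpha/v_X$ for $X\in A$, and making all other types childless. Multiplying these probabilities over a finite forest gives

$$\widetilde\Pr[\text{the forest of $z$ is finite and }W^A(z)=m]=\Pr[W^A(z)=m]\,\theta^m/v^z.\tag{7}$$

The tilted mean matrix on $A$ has entries $f'_{XY}(v)v_Y/v_X$. It is therefore diagonally similar to the $A\times A$ submatrix of $f'(v)$.

**Lemma B.2.** *Let $v$ be finite and $A\in\{H,T\}$.*

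1. *$g^A(\theta)=v$ iff $\rho_A(v)\le1$.*
2. *If $\rho_A(v)<1$, then $R_A>\theta$.*
3. *If $\rho_A(v)=1$, then $R_A=\theta$, $\operatorname{dep}_A(v)\ge1$ and $\gamma_A=-1-2^{-\operatorname{dep}_A(v)}$.*
4. *$\rho_H(v)\le1\le\rho_T(v)$.*

*Proof.* By (7), the tilted tree of $X$ is finite with probability $g^A_X(\theta)/v_X$. Parts 1 and 2 follow from Proposition 2.2(1) and (2).

For part 3, every $W^A_X$ is nonzero with positive probability, because $g^A_X(\theta)=v_X>1$. Apply Lemma 2.6 to the tilted rules with $\delta_Z=\varepsilon$. If $j(X)=0$, the tilted system below $X$ is subcritical, so $g_X^A$ has radius greater than $\theta$. If $j(X)\ge1$, Proposition 2.2(4) gives

$$\widetilde\Pr[W^A_X\ge k]=\Theta\big(k^{-2^{-j(X)}}\big).\tag{8}$$

By (7) and Lemma 2.4, the radius is then $\theta$ and the exponent is $-1-2^{-j(X)}$. The largest $j(X)$ is $\operatorname{dep}_A(v)$. It is positive because some component of $A$ attains the spectral radius 1.

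In part 4, the first inequality follows from part 1 and Lemma B.1. Suppose $\rho_T(v)<1$. For $t$ slightly above $\theta$, the vector $x=g^T(t)$ is then finite, and $x_X>g^T_X(\theta)=v_X\ge\theta$ for all $X$. We have $f_X(x)=x_X$ on $T$. For slack $Y$, continuity gives $f_Y(x)<\theta<x_Y$. Thus $f(x)\le x$ and $x_{\min}>\theta$, a contradiction. ∎

If $v$ is not finite, Lemma B.1 gives $R_H=\theta$, and some $g^H_X$ diverges at $\theta$. Lemma 2.4 then gives

$$\gamma_H>-1,\qquad\max_Xv_X(t)=\Theta\big((\theta-t)^{-1-\gamma_H}\big)\quad(t\uparrow\theta).\tag{9}$$

In Case 1 we have $H=T$, so $\rho_H(v)=1$. Hence in both Cases 1 and 2, $R_H=\theta$ and the exponent in the theorem is $\gamma_H$.

### B.2 Lower Bounds

Let $\sigma$ be heavy-first. For every type $X$, some finite history of positive probability ends in a pool $z$ containing $X$. We may start from this fixed pool, at the cost of a constant factor.

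**Lemma B.3.** *If $R_H=\theta$, then $\Pr[S^\sigma\ge k]=\Omega(k^{\gamma_H}\theta^{-k})$.*

*Proof.* Choose $X$ attaining $\gamma_H$. From $z$, the scheduler forms the $H$-yield before doing anything else. This yield contains that of the $X$-task, so Lemma 2.4 gives the bound. ∎

**Lemma B.4.** *In Cases 3 and 4, $\Pr[S^\sigma\ge k]=\Omega(k^\gamma\theta^{-k})$.*

*Proof.* Tilt with $A=T$. We can choose $X$ such that

$$\widetilde\Pr[\text{the tree of $X$ is infinite or }W^T_X\ge k]=\Omega(k^\gamma).\tag{10}$$

This follows from Lemma B.2(1) in Case 3, and from (8) in Case 4.

Start from $z$, and let $m_0=W^H(z)$ be the pool size once no heavy task is left. A *round* executes one neutral task $Y$ and then heavy tasks until none is left. It changes the size from $m_i$ to $m_{i+1}=m_i-1+\widehat W^H_Y$. Let $\tau$ be the first $i$ such that $m_i\ge k$ or no neutral task is left. It is almost surely finite.

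By Lemma B.1, $E[\theta^{m_0}]=v^z$ and $E[\theta^{\widehat W^H_Y}]=f_Y(v)=\theta$. So $\theta^{m_{i\wedge\tau}}$ is a martingale. It is dominated by $\theta^k+\theta^{m_\tau}$, which is integrable by Fatou's lemma. Hence $E[\theta^{m_\tau}]=v^z$. If $m_\tau<k$, then $m_\tau=W^T(z)$. Using (7) and (10), we obtain

$$E[\theta^{m_\tau};\,m_\tau\ge k]\ge v^z-E[\theta^{W^T(z)};\,W^T(z)<k]=\Omega(k^\gamma).\tag{11}$$

It remains to bound the overshoot. Let $W$ be one of the finitely many variables $W^H(z)$ and $\widehat W^H_Y$. Its pgf has radius greater than $\theta$, by Lemma B.2(2). So there is a constant $K$ with

$$E[\theta^W;\,W\ge n]\le K\theta^n\Pr[W\ge n]\qquad(n\ge1).$$

This is clear if $W$ is bounded, and otherwise both sides have the same order by Lemma 2.4. Apply the inequality to $m_0$ with $n=k$, and conditionally to each round with $n=k-m_i+1$. Summing over the values of $\tau$ gives $E[\theta^{m_\tau};m_\tau\ge k]\le K\theta^k\Pr[m_\tau\ge k]$. Together with (11), this proves the lemma. ∎

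### B.3 Upper Bounds

**Lemma B.5.** *In Cases 1 and 2, $U(k)=O(k^\gamma\theta^{-k})$.*

*Proof.* Every $Y\notin H$ is slack. For $i\ge-1$ put $\mu_Y(i)=\Pr[\widehat W^H_Y=i+1]\,\theta^i$. There is $\beta<1$ with $\sum_i\mu_Y(i)=f_Y(v)/\theta\le\beta$ for all such $Y$.

There is also $\eta>1$ with $\mu_Y(i)=O(i^{-\eta})$. In Case 1 take $\eta=-\gamma$ and use (5), since the convolution of two $O(i^{-\eta})$ sequences is again $O(i^{-\eta})$. In Case 2, such an $\eta$ exists by Lemma 2.4, because $\mu_Y$ is summable.

For a large constant $K$, independent of $k$, define

$$\psi(s)=\begin{cases}(1+s/K)^{-\eta}&s\ge0,\\ e^{\eta s/K}&s\le0.\end{cases}$$

Then $\psi\le\psi(0)=1$, $\sum_{s\in\mathbb Z}\psi(s)=O(K)$, and

$$\psi(s')\le e^{\eta|s-s'|/K}\psi(s).\tag{12}$$

We claim that for large $K$,

$$\sum_i\mu_Y(i)\,\psi(s-i)\le\psi(s)\qquad\text{for all }s\in\mathbb Z,\ Y\notin H.\tag{13}$$

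Split the sum into three parts. The implied constants below depend on neither $s$ nor $K$.

- The terms with $i\le\sqrt K$ contribute at most $\beta e^{\eta/\sqrt K}\psi(s)$, by (12).
- Let $i>\sqrt K$, and let $s\le0$ or $i\le(K+s)/2$. Then $\psi(s-i)\le2^\eta\psi(s)$. For $s\le0$ this holds by monotonicity. For $0<s\le K$ it holds because $\psi(s)\ge2^{-\eta}$. For $s>K$ it holds because $s-i\ge0$ and $K+s-i\ge(K+s)/2$. These terms contribute $O(K^{(1-\eta)/2})\psi(s)$.
- In the remaining terms, $s>0$ and $i>(K+s)/2$, so $\mu_Y(i)=O(K^{-\eta})\psi(s)$. Summing $\psi(s-i)$ over $i$, they contribute $O(K^{1-\eta})\psi(s)$.

The total coefficient of $\psi(s)$ tends to $\beta<1$ as $K\to\infty$, which proves (13).

Put $\varphi(m)=\theta^m\psi(k-m)$. With $s=k-m-1$, inequality (13) is the hypothesis of Lemma 2.3(b). So $\Phi(z)=E[\varphi(W^H(z))]$ is a potential.

Let $|z|=k$. By (12) and independence,

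$$\Phi(z)\ge\theta^k\prod_{X\in\Gamma}E\Big[\theta^{W^H_X-1}e^{-\eta|W^H_X-1|/K}\Big]^{z_X}.$$

By Lemma B.1, the expectation equals 1 if $v_X=\theta$. Otherwise it increases to $v_X/\theta\in(1,\infty]$ as $K\to\infty$. Fix $K$ so large that (13) holds and all these expectations are at least 1. Then $\Phi(z)\ge\theta^k$.

Finally, we estimate $\Phi(X_0)=\sum_m\Pr[W^H_{X_0}=m]\theta^m\psi(k-m)$ by (5). The terms with $m>2k$ have an exponentially small sum. Those with $k/2<m\le2k$ sum to $O(k^\gamma)$, since $\psi$ is summable. Those with $m\le k/2$ sum to

$$O\Big(k^{-\eta}\sum_{m\le k/2}(m+1)^\gamma\Big).$$

This is $O(k^{-\eta})=O(k^\gamma)$ in Case 1, and $O(k^{\gamma+1-\eta})=O(k^\gamma)$ in Case 2. Lemma 2.3(a) completes the proof. ∎

**Lemma B.6.** *In Cases 3 and 4, $U(k)=O(k^\gamma\theta^{-k})$.*

*Proof.* In Case 3, use the potential $v^z$.

In Case 4 we have $\gamma=\gamma_T+1\in[-1/2,0)$. The bound (5) passes to $\widehat W^T_Y$ by convolution. So there is $K_0$ such that each of the variables $W=W^T_X$ and $W=\widehat W^T_Y$ satisfies

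$$E[\theta^W\min\{1,W/k\}]\le K_0k^\gamma.\tag{14}$$

Choose $\beta<1$ with $f_Y(v)\le\beta\theta$ for all slack $Y$. Put

$$\chi(m)=\frac{K_0k^\gamma}{1-\beta}+\min\{1,m/k\},\qquad\varphi(m)=\theta^m\chi(m).$$

We have $\chi(m+n)\le\chi(m+1)+\min\{1,n/k\}$ for all $m,n\ge0$. Hence every slack $Y$ satisfies

$$E[\varphi(m+\widehat W^T_Y)]\le\theta^{m+1}\big(\beta\chi(m+1)+K_0k^\gamma\big)\le\varphi(m+1).$$

Thus $\Phi(z)=E[\varphi(W^T(z))]$ is a potential, and $\Phi(X_0)=O(k^\gamma)$ by (14).

If $|z|=k$, then $\min\{1,W^T(z)/k\}$ is at least the fraction of the tasks of $z$ with nonempty yield. So (7) gives $\Phi(z)\ge\theta^k\min_X\widetilde\Pr[W^T_X\ge1]$. The minimum is positive, and Lemma 2.3(a) applies. ∎

### B.4 Proof of Theorem 3.1

Part (a) follows from Lemmas B.2–B.6 and (9).

(b) Suppose that none of the cases applies. Then there is a neutral type $Y$. By Lemma B.2(4), either $v$ is not finite or $\rho_H(v)=1$. In both situations $R_H=\theta$. So with $A=H$ and $x=g^A(R_A)$ we have

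$$1<R_A<\infty,\qquad x\ge R_A\mathbf1,\qquad\sum_{Y\overset p\hookrightarrow\alpha}p\,x^\alpha=R_A.\tag{15}$$

Moreover, $Y\notin A$, and $Y$ has a rule with $|\alpha|\ne1$.

Fix one of the finitely many such pairs $(A,Y)$, and fix the probabilities of all types other than $Y$. This fixes $R_A$ and $x$. A rule with $|\alpha|\neq1$ has $x^\alpha=1$ or $x^\alpha\ge R_A^2$, so $x^\alpha\ne R_A$. Hence (15) either has no solution or confines the probabilities of $Y$ to a proper affine subspace of their simplex. The sets involved are semialgebraic and thus measurable, so Fubini's theorem gives the claim.

(c) Let $x\in(1,\infty)^\Gamma$ satisfy $f(x)\le x$. As in [1], $x^z-1$ is a potential. This gives $U(k)\le B(k)$.

If $v$ is finite, taking $x=v$ shows $B(k)=O(\theta^{-k})$. We also have $\Pr[S^\sigma\ge k]=\Omega(k^{-3/2}\theta^{-k})$. This follows from Lemmas B.2(3) and B.3 if $\rho_H(v)=1$, and from Lemma B.4 if $\rho_H(v)<1$.

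If $v$ is not finite, take $x=v(\theta(1-1/k))$ for large $k$. By (9), $B(k)=O(k^{\gamma_H+1}\theta^{-k})$. Lemma B.3 gives the lower bound $\Omega(k^{\gamma_H}\theta^{-k})$.

In both situations, the stated inequalities and the limit follow. ∎

### B.5 Proof of Proposition 3.3

Below, "poly" denotes a polynomial in $n$ and the size of $\Delta$. Since $\theta\le p_{\min}^{-|\Gamma|}$, there is a rational $t\ge1$ of polynomial bit size with $\theta-2^{-n-1}\le t<\theta$. A nonempty set defined by quadratic inequalities in $|\Gamma|$ variables, with $m$-bit integer coefficients, contains a point of norm at most $2^{m2^{O(|\Gamma|)}}$ [5, Chapter 13]. So $\{x\ge t\mathbf1: f(x)\le x\}$ contains a point whose logarithms are bounded by a computable $D=2^{\mathrm{poly}}$.

It thus suffices to maximize $s$, to precision $2^{-\mathrm{poly}}$, over

$$\{(y,s):\ 0\le s\le y_X\le D\ \text{ and }\ \ln f_X(e^y)\le y_X\ \text{ for all }X\}.$$

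The constraints are convex and Lipschitz, and they can be evaluated to polynomially many bits in polynomial time. By (6), after enlarging $D$ if necessary, they hold with margin $2^{-\mathrm{poly}}$ at the point $(\ln x^\circ,\frac12\ln x^\circ_{\min})$. We therefore have a weak membership oracle for a convex body with known inner and outer balls of radii $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The ellipsoid method approximately optimizes a linear function over such a body in polynomial time [11, Section 4.3]. ∎

## C Proofs of Section 4

### C.1 A Single Critical Component

**Lemma C.1.** *Let $C$ be a critical component and $Y\in C$. Delete all types outside $C$ from the rules, and start with a pool $z$ of one or two tasks. Let $P$ be the completion space under a priority scheduler that puts $Y$ last. Then $\Pr[P\ge k]\sim(u\cdot z)/(u_Yk)$.*

*Proof.* Let $z^{(i)}$ be the pool at time $i$. Since $M_Cu=u$, the weight $m_i=u\cdot z^{(i)}$ is a nonnegative martingale. It increases by at most 2 per step and eventually vanishes. For $\lambda>u\cdot z$, optional stopping gives

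$$\frac{u\cdot z}{\lambda+2}\le\Pr[\sup_im_i\ge\lambda]\le\frac{u\cdot z}\lambda.\tag{16}$$

Let $F$ be the event that the pool at some time holds more than $\sqrt k$ tasks of types other than $Y$. Cut the computation into rounds, starting a new round at each execution of a $Y$-task. Within a round, all tasks of types in $C\setminus\{Y\}$ descend, through such types, from at most two tasks.

The rules restricted to $C\setminus\{Y\}$ are subcritical, because a proper principal submatrix of an irreducible nonnegative matrix has smaller spectral radius. So each round, given the past, causes $F$ with probability $e^{-\Omega(\sqrt k)}$.

Lemma 2.5 with $\varepsilon=k^{-3}$ and $\delta=0$ shows that more than $k^3$ tasks are executed with probability $O(k^{-3/2})$. Hence

$$\Pr[F]\le O(k^{-3/2})+(k^3+1)e^{-\Omega(\sqrt k)}=o(1/k).$$

Outside $F$, we have $\big|m_i-u_Y|z^{(i)}|\big|\le\sqrt k$ for all $i$. Now apply (16) with $\lambda=u_Yk\pm\sqrt k$. ∎

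### C.2 Proof of Theorem 4.1

*Lower bound.* Let $k\ge2$. Put $x_Z=1-u_Z/k$ for $Z\in G$, and $x_Z=1$ if $h(Z)=0$. For $X\in A$, let $x_X$ be the expected product of these values over the $A$-yield of $X$. Then $x_X=f_X(x)$ on $A$. Every type in $A$ reaches $G$ through types in $A$, so Lemma 2.6 applies and gives

$$1-x_{X_0}\sim c_{X_0}k^{-2^{1-h}}.$$

If $X_0\in G$, this holds by definition.

Fix any online scheduler $\sigma'$. Call a task a *founder* if its type is in $G$ and none of its proper ancestors has a type in $G$. Each descendant of a founder lies in the founder's component or has height 0. For a founder $\nu$ that has already been created, let $m_\nu$ be the total $u$-weight of the pool tasks of types in $G$ that descend from $\nu$, including $\nu$ itself. For the current pool $z$ define

$$\Pi=\prod_\nu\Big(1-\frac{m_\nu}k\Big)\cdot\prod_{X\in A}x_X^{z_X}.$$

This is a martingale:

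- Executing $X\in A$ replaces a factor $x_X$ by $x^\alpha$, whose mean is $x_X$.
- Executing a task of a type in $G$ changes a single $m_\nu$, by an amount of mean zero.
- Executing a task of height 0 changes nothing.

Stop when the pool is empty or has size $k$. Up to and including that time, $m_\nu\le k$ for all $\nu$, so $0\le\Pi\le1$. If the pool is empty, then $\Pi=1$. Initially $\Pi=x_{X_0}$, so optional stopping gives $\Pr[S^{\sigma'}<k]\le x_{X_0}$. Therefore $L(k)\ge1-x_{X_0}$.

*Upper bound.* Let $\sigma$ be bottom-first. A *group* is a pool of one or two tasks from a single component $C$. Let $s_z(k)$ be the probability that $\sigma$, started from a group $z$, needs space at least $k$. If $h(C)=0$, then $s_z(k)$ decays exponentially, by Proposition 2.2(2). For $h(C)\ge1$ we prove, by induction from the bottom up, that

$$s_z(k)\le(1+o(1))\,(c\cdot z)\,k^{-2^{1-h(C)}}.\tag{17}$$

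Start from $z$, and let $P$ be the largest number of $C$-tasks in the pool. The children outside $C$ of a single $C$-task form at most two groups, one for each component in which they lie. By the choice of the priority order, each of these groups is completed before the other group or another $C$-task is touched. So the completion space is at most $P+1+\max_{z'}S_{z'}$. Here $z'$ ranges over all groups created in this way, and $S_{z'}$ is the space used by $z'$ and its descendants. Given the rules applied to the $C$-tasks, the variables $S_{z'}$ are independent, with tails $s_{z'}$.

Write $k=k_1+k_2$ with positive integers $k_1,k_2$. Suppose that $\delta$ satisfies $1-s_{z'}(k_2)\ge(\mathbf1-\delta)^{z'}$ for all groups $z'$ below $C$. Then

$$s_z(k)\le\Pr[P\ge k_1]+y\cdot z,\tag{18}$$

where $y$ is the vector of Lemma 2.5 for $\varepsilon=0$.

If $C\subseteq G$, take $k_2=\lceil\sqrt k\rceil$. All groups below $C$ have height 0, so $\delta_Z=k^{-3}$ is admissible for large $k$. This gives $y=O(k^{-3/2})$. Lemma C.1 with $u_Y=1$ gives $\Pr[P\ge k_1]\sim(u\cdot z)/k$, and (17) follows.

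If $C\subseteq A$, take $k_1=\lceil k^{2/3}\rceil$, so that $k_2\sim k$. By induction, we can choose an admissible $\delta$ with $\delta_Z\sim c_Zk^{-2^{1-h(Z)}}$ for $h(Z)\ge1$, and $\delta_Z=k^{-3}$ for $h(Z)=0$. Lemma 2.5 and (3) give $y_X\sim c_Xk^{-2^{1-h(C)}}$.

The first term of (18) is negligible in comparison. If $C$ is not critical, it is $e^{-\Omega(k_1)}$ by Proposition 2.2(2). If $C$ is critical, it is $O(k^{-2/3})$ by Lemma C.1, while $h(C)\ge2$ implies $2^{1-h(C)}\le1/2$.

This proves (17). Taking $z=\langle X_0\rangle$ and combining with the lower bound proves the theorem. ∎

### C.3 Proof of Theorem 4.2

Let $A'=\{X:d(X)\ge1\}$. No edge leaves $\Gamma\setminus A'$. This set contains all bottom components, and each of its critical components is a bottom component.

We choose weights $a_Z\ge1$ on $\Gamma\setminus A'$ such that $\sum_Yf'_{ZY}(\mathbf1)a_Y\le a_Z$. On each critical component, take a multiple of $u$. On the other components, working from the bottom up, take $a_C=(I-M_C)^{-1}b$ with $b_Z=1+\sum_{Y\notin C}f'_{ZY}(\mathbf1)a_Y$.

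Put $x_Z=e^{-a_Z/k}$ for $Z\notin A'$. Jensen's inequality gives $f_Z(x)\ge x_Z$. For $X\in A'$, let $x_X$ be the expected product of the $x_Z$ over the $A'$-yield of $X$, so that $f_X(x)=x_X$. Then $1-x^z$ is a potential.

Lemma 2.6 applies to $A'$ with $j(X)=d(X)$. Hence $1-x_X=\Theta(k^{-2^{-d(X)}})$ for every type $X$. In particular, there is $\kappa>0$ with $x\le(1-\kappa/k)\mathbf1$ for all large $k$. Lemma 2.3(a) gives

$$U(k)\le\frac{1-x_{X_0}}{1-e^{-\kappa}}=O\big(k^{-2^{-d}}\big).$$

If $d\ge1$, a priority scheduler that puts $A'$ first needs space at least $W^{A'}_{X_0}$. By Lemma 2.6 with $\delta_Z=\varepsilon$ and Proposition 2.2(4), this variable has tail $\Theta(k^{-2^{-d}})$. If $d=0$, then $h=1$, and Theorem 4.1 gives the lower bound $\Omega(1/k)$ for every online scheduler.

Finally, let $\Gamma$ be a single component. The potential $u\cdot z$ gives $U(k)\le u_{X_0}/(u_{\min}k)$. Lemma C.1, applied to a type $Y$ with $u_Y=u_{\min}$, gives the matching lower bound. ∎
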